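\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathpazo}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sd}{\mathcal{S}_d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{An exponential quantum advantage\\ in differentially private data release}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common recipe for private quantum algorithms is to encode classical data in a quantum state and then add noise. We prove that this recipe can need exponentially less data than every classical mechanism. Each of $n$ users holds a $d\times d$ covariance matrix of unit trace. A curator makes one private release, from which an analyst later estimates a linear statistic of the average matrix. Privacy is required on all datasets, and accuracy whenever the users' matrices are within a factor two of each other. With a release of $O(\log d)$ qubits, pure $\epsilon$-differential privacy is attainable with $n=O(\log d/\epsilon)$ users, which is optimal. A classical release of any length needs $n=\Omega(d^{1/4}/\epsilon)$, even under $(\epsilon,\delta)$-differential privacy with $\delta$ a small multiple of $1/n$, and the exponent $1/4$ is tight. The separation is unconditional. The classical bound rests on a spectral inequality for a degenerate diffusion on Gaussian matrices, which forces private mechanisms to be described by polynomials of low degree.
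\end{abstract}

\section{Introduction}

Institutions that hold sensitive records often wish to publish a single summary and let others analyse it. Differential privacy (DP) \cite{dmns,dr} makes this safe by requiring that no individual has a noticeable influence on the summary. The price is paid in the number of individuals needed for accurate answers. For high-dimensional objects such as covariance matrices this number typically grows polynomially with the dimension \cite{kms,ph}.

Differential privacy has been extended to quantum channels and measurements \cite{zy,ar,hrf}. Angrisani, Doosti and Kashefi \cite{adk} developed a framework aimed at \emph{classical} inputs: the data is mapped to a state by a quantum encoding, noise is added, and the privacy of the state is transferred back to the data. Counting queries on encoded datasets are studied in \cite{mab}. These works bound the privacy of particular quantum procedures. They leave open whether any such procedure outperforms the best classical one.

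That comparison has mostly been made in the local model. There is no advantage for binary data \cite{yh}, whereas for larger alphabets some quantum mechanisms are not post-processings of equally private classical ones \cite{yoshida} and give better error exponents in hypothesis testing \cite{nplb,yoshida26}. An advantage for two-party protocols is given in \cite{ak}. We consider the central model, in which a trusted curator sees all the data. To the best of our knowledge, no superpolynomial advantage for query release was known in this model.

\subsection{Motivation: what can a quantum encoding gain?}

If the curator measures the encoded state and publishes the outcome, the whole procedure is a classical randomised map, and there is no statistical gain. So the state itself must be released. Suppose user $i$ holds a $d\times d$ density matrix $\rho_i$, given classically, and the curator releases the average $\bar\rho$ after depolarising noise of strength $p$. Neighbouring datasets give states at trace distance at most $1/n$. The bounds of \cite{zy,hrf,adk} then certify pure privacy only when $(e^\epsilon-1)p/d\ge(1-p)/n$, which requires $n=\Omega(d/\epsilon)$ for constant $p<1$. This is worse than the classical Gaussian mechanism. We show that a data-dependent choice of $p$ changes the picture when the users resemble one another.

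Proving that classical mechanisms cannot keep up is the harder part. Pure privacy is tied to communication complexity \cite{mmprtv,fx}, where exponential quantum savings are known \cite{gkkrw,kr}. One may therefore give every user the same hard instance of a one-way communication problem. The resulting gap vanishes under approximate privacy, since a record shared by all of $O(\log(1/\delta)/\epsilon)$ users can be published exactly \cite{dr}. We need users who are similar enough for the quantum mechanism, yet share no useful feature that can be extracted stably.

\subsection{Overview of main results}

A dataset is \emph{homogeneous} if $\rho_i\le2\rho_j$ for all $i,j$. The analyst wants $\Tr[O\bar\rho]$ up to constant error, for a bounded observable $O$ that the curator does not know. Our results are stated in Theorem~\ref{thm:main} and summarised in Table~\ref{tab}.

\begin{itemize}
\item \textbf{An optimal quantum mechanism.} Amplitude encoding followed by depolarising noise is $\epsilon$-DP on all datasets and accurate on homogeneous ones with $O(\log d/\epsilon)$ users. We prove a matching lower bound, and also determine the optimum for $\delta>0$.
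\item \textbf{A tight classical lower bound.} Every classical $(\epsilon,\delta)$-DP release needs $\Omega(\min\{d^{1/4}/\epsilon,1/\delta\})$ users. This is attained up to factors logarithmic in $1/\delta$. Thus \emph{pure} quantum privacy beats \emph{approximate} classical privacy exponentially.
\item \textbf{The source of the advantage.} The exponential gap disappears if homogeneity is dropped, and also if the matrices are diagonal.
\item \textbf{Applications.} One quantum release answers exponentially many adaptive queries. There are also queries of sensitivity $O(1/n)$ for which the separation holds with no assumption on the data.
\end{itemize}

We make no attempt to optimise constants. Whether some other family of \emph{linear} queries gives an exponential gap on unrestricted datasets remains open.

\begin{table}[ht]
\centering
\caption{Number of users needed, for constant $\epsilon$ and inverse-polynomial $\delta\le1/d$.}\label{tab}
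\medskip
\begin{tabular}{lcc}
\toprule
Accuracy required on & Classical release & Quantum release\\
\midrule
all datasets & $\widetilde\Theta(d^{1/2})$ & $\widetilde\Theta(d^{1/2})$\\
homogeneous datasets & $\widetilde\Theta(d^{1/4})$ & $\Theta(\log d)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organisation of the paper}

Sections~\ref{sec:back} and~\ref{sec:task} fix the notation and the task. Section~\ref{sec:upper} gives the mechanisms. Section~\ref{sec:qcost} introduces a hard distribution of queries and proves the quantum lower bounds. Section~\ref{sec:ccost} proves the classical lower bound, and Section~\ref{sec:app} contains the applications. Standard facts, labelled (F1)--(F6), are collected in Appendix~\ref{app:pre}. Two analytic lemmas are proved in Appendices~\ref{app:spike} and~\ref{app:spec}.

\section{Background}\label{sec:back}

\subsection{Notation}

Logarithms are natural and $u_+=\max\{u,0\}$. We write $\Sd$ for the real positive semidefinite $d\times d$ matrices of unit trace, $\le$ for the semidefinite order, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. The letters $c,C$ denote positive universal constants that may change between lines, and $o(1)$ refers to $d\to\infty$. All maps are assumed measurable. Throughout, $0<\epsilon\le1$.

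\subsection{Classical and quantum differential privacy}

A dataset is a tuple $x=(\rho_1,\dots,\rho_n)\in\Sd^n$, known classically to the curator. Two datasets are neighbouring, written $x\sim x'$, if they differ in one record. A quantum mechanism maps $x$ to a state $\A(x)$ of any dimension. It is $(\epsilon,\delta)$-DP if
\[
\Tr[E\A(x')]\le e^\epsilon\,\Tr[E\A(x)]+\delta\qquad\text{for all }x\sim x'\text{ and }0\le E\le I,
\]
and $\epsilon$-DP if $\delta=0$. For a classical mechanism, $\A(x)$ is a probability measure, $E$ is a $[0,1]$-valued function and the trace is an integral. Iterating the definition gives \emph{group privacy}: datasets that differ in $g$ records satisfy it with parameters $(g\epsilon,\ \delta\sum_{j<g}e^{j\epsilon})$. The following reduction is standard.

\begin{lemma}\label{lem:group}
Let $\A$ be $(\epsilon,\delta)$-DP on $n$ records. By repeating records, one obtains from $\A$ a $(1,\delta_0)$-DP mechanism on $n_0\le1+2\epsilon n$ records, where $n_0\delta_0\le6n\delta$.
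\end{lemma}
\begin{proof}
Let $g=\min\{n,\lfloor1/\epsilon\rfloor\}$ and $n_0=\lceil n/g\rceil$. Fill the $n$ inputs by using each of the $n_0$ records at most $g$ times. Group privacy allows $\delta_0=eg\delta$, and $n_0g\le2n$.
\end{proof}

\section{Private release of covariance queries}\label{sec:task}

A user who owns vectors $v_1,v_2,\ldots\in\R^d$ is represented by the normalised second-moment matrix $\sum_kv_kv_k^T/\sum_k|v_k|^2\in\Sd$. A \emph{query} is a real symmetric matrix $O$ with $\|O\|\le1$. Its answer is $\Tr[O\bar\rho]$, where $\bar\rho=\frac1n\sum_i\rho_i$. When $O$ is a projector, this is the average fraction of variance explained by a subspace.

\begin{definition}
A \emph{release scheme} consists of a mechanism $\A$ and, for each query $O$, a real-valued measurement $\mathcal M_O$ of its output. In a \emph{classical} scheme, $\A$ is classical and $\mathcal M_O$ is a randomised function. The scheme is \emph{accurate} on $x$ if, for every query $O$,
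\[
\Pr\Big[\big|\mathcal M_O(\A(x))-\Tr[O\bar\rho]\big|\le\tfrac1{20}\Big]\ge\tfrac23 .
\]
A dataset is \emph{$\kappa$-homogeneous} if $\rho_i\le\kappa\rho_j$ for all $i,j$, and \emph{homogeneous} if this holds with $\kappa=2$.
\end{definition}

Homogeneity says that any two users have comparable variance in every direction. It is assumed only for accuracy, never for privacy. Accuracy is required for each query separately, so our lower bounds also cover schemes that answer all queries at once.

\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge C$ and $0\le\delta\le c\epsilon$.
\begin{enumerate}
\item The least $n$ for which an $(\epsilon,\delta)$-DP quantum scheme is accurate on all homogeneous datasets is
\[
\Theta\big(\epsilon^{-1}\log\min\{d,\epsilon/\delta\}\big).
\]
The upper bound is achieved with a release of $O(\log d)$ qubits.
\item Every $(\epsilon,\delta)$-DP classical scheme that is accurate on all homogeneous datasets has
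\[
n\ge c\min\{d^{1/4}/\epsilon,\ 1/\delta\}.
\]
For $\delta>0$ this is tight up to a factor $O(\log(1/\delta))$.
\item Every $(\epsilon,\delta)$-DP scheme, classical or quantum, that is accurate on all datasets has $n\ge c\min\{d^{1/2}/\epsilon,1/\delta\}$. For $\delta>0$ classical schemes attain this up to a factor $O(\sqrt{\log(1/\delta)})$.
\end{enumerate}
\end{theorem}

The upper bounds are Theorem~\ref{thm:qupper} and Proposition~\ref{prop:cupper}. The lower bounds are Theorems~\ref{thm:qlower} and~\ref{thm:clower}.

\section{Improved privacy for homogeneous datasets}\label{sec:upper}

We first build an encoding under which neighbouring datasets are close in the semidefinite order, which is much stronger than closeness in trace distance. It down-weights atypical users in the manner of FriendlyCore \cite{friendly}. Fix $\kappa\ge1$ and set
\[
F_i=\{j:\rho_i\le\kappa\rho_j\},\quad w_i=\Big(\frac{2|F_i|}{n}-1\Big)_+,\quad s=\sum_iw_i,\quad W=\sum_iw_i\rho_i,\quad\hat\rho=\frac Ws .
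\]
On $\kappa$-homogeneous datasets, $s=n$ and $\hat\rho=\bar\rho$. Primes denote the same quantities for $x'$.

\begin{lemma}\label{lem:filter}
Let $n\ge32$ and $x\sim x'$. Then $|s-s'|\le3$. If $\max\{s,s'\}\ge3n/4$, then $\hat\rho'\le e^{48\kappa/n}\hat\rho$.
\end{lemma}
\begin{proof}
Let the datasets differ at index $k$. For $i\ne k$ we have $|w_i-w_i'|\le2/n$, and $w_k,w_k'\in[0,1]$. This gives the first claim.

Suppose $w_i'>0$. The set $J=F_i'\setminus\{k\}$ misses fewer than $n/2+1$ indices, so
\[
\sum_{j\in J}w_j\ge s-n/2-1\ge n/4-4\ge n/8 .
\]
Summing $\rho_i'\le\kappa\rho_j$ over $j\in J$ with weights $w_j$ gives $\rho_i'\le8\kappa W/n$. Hence
\[
W'\le W+\frac2n\sum_{i\ne k:\,w_i'>0}\rho_i'+w_k'\rho_k'\le\Big(1+\frac{24\kappa}n\Big)W .
\]
Exchanging $x$ and $x'$ and taking traces gives $s\le(1+24\kappa/n)s'$. Together these prove the second claim.
\end{proof}

When $s$ is small we must output noise. The next lemma is a smooth form of propose-test-release \cite{dl}. Given an encoding $\Phi$ of $\Sd$ into states or distributions, a fixed output $\sigma_*$ and $\theta\in(0,1]$, define
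\begin{equation}\label{eq:mech}
\A(x)=\frac{\sigma_*+t\,\Phi(\hat\rho)}{1+t},\qquad t=\theta\Big(e^{\frac\epsilon{12}(s-3n/4)_+}-1\Big).
\end{equation}

\begin{lemma}\label{lem:gate}
Let $n\ge32$. Suppose that $\Tr[E\Phi(\rho')]\le e^{\epsilon/2}\Tr[E\Phi(\rho)]+\delta_1$ for all $0\le E\le I$ whenever $e^{-48\kappa/n}\rho\le\rho'\le e^{48\kappa/n}\rho$. Then:
\begin{enumerate}
\item $\A$ is $(\epsilon,2\delta_1+\epsilon\theta/2)$-DP;
\item $\A$ is $\epsilon$-DP if $\delta_1=0$ and $\theta\Phi(\rho)\le\sigma_*$ for all $\rho$;
\item on $\kappa$-homogeneous datasets, $\A(x)=p\sigma_*+(1-p)\Phi(\bar\rho)$ with $p\le\theta^{-1}e^{-\epsilon n/48}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $|s-s'|\le3$, the numbers $t+\theta$ and $t'+\theta$ are within a factor $e^{\epsilon/4}$. So are $1+t$ and $1+t'$. If $t'=0$, this already gives $\A(x')\le e^{\epsilon/4}\A(x)$. Otherwise Lemma~\ref{lem:filter} applies in both directions. Let $u,v,v'$ be the expectations of $E$ in $\sigma_*,\Phi(\hat\rho),\Phi(\hat\rho')$. From $t'\le e^{\epsilon/4}t+(e^{\epsilon/4}-1)\theta$ we get
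\[
\frac{u+t'v'}{1+t'}\le\frac{e^{\epsilon/4}}{1+t}\Big(u+e^{3\epsilon/4}tv+e^{\epsilon/4}t\delta_1+(e^{\epsilon/4}-1)\theta v'\Big).
\]
The first claim follows from $v'\le1$ and the second from $\theta v'\le u$. For the third, $s=n$ gives $1+t\ge\theta e^{\epsilon n/48}$.
\end{proof}

\begin{theorem}[Private preparation of the average state]\label{thm:qupper}
Let $m\ge1$, $0<\beta<1$, $0\le\delta\le\epsilon$ and
\[
n\ge\frac{96}\epsilon\Big(\kappa m+\log\frac1\beta+\log\min\Big\{d^m,\frac\epsilon\delta\Big\}\Big).
\]
There is an $(\epsilon,\delta)$-DP mechanism whose output on every $\kappa$-homogeneous dataset is within trace distance $\beta$ of $\bar\rho^{\otimes m}$.
\end{theorem}
\begin{proof}
Take $\Phi(\rho)=\rho^{\otimes m}$, $\sigma_*=I/d^m$ and $\theta=\max\{d^{-m},\delta/\epsilon\}$. Tensor powers respect the semidefinite order and $48\kappa m/n\le\epsilon/2$, so Lemma~\ref{lem:gate} applies with $\delta_1=0$. Use its second claim if $\theta=d^{-m}$ and its first claim otherwise. The third claim gives the accuracy.
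\end{proof}

With $m=2400$ and $\beta=1/6$, the analyst measures $O$ on each copy and averages, which is accurate by Chebyshev's inequality. To prepare a copy of $\hat\rho$, the curator secretly draws a user with probability $w_i/s$, draws one of that user's vectors with probability proportional to its squared length, and amplitude-encodes it. Equation~\eqref{eq:mech} then applies global depolarising noise of strength $1/(1+t)$.

If the $\rho_i$ are diagonal, measuring this output in the computational basis does not change it. In that case a classical release does equally well.

\subsection{Privacy via classical noise}

\begin{prop}\label{prop:cupper}
Let $0<\delta\le1/2$. There are classical $(\epsilon,\delta)$-DP schemes that are accurate
\begin{enumerate}
\item on all datasets, with $n=O\big(\min\{\sqrt{d\log(1/\delta)}/\epsilon,\ 1/\delta\}\big)$;
\item on homogeneous datasets, with $n=O\big((d^{1/4}\sqrt{\log(1/\delta)}+\log(1/\delta))/\epsilon\big)$.
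\end{enumerate}
\end{prop}
\begin{proof}
Publishing $O(1)$ random records is $(0,O(1/n))$-DP and accurate. The Gaussian mechanism \cite{dr} adds noise of deviation $O(\sqrt{\log(1/\delta)}/(\epsilon n))$ to each entry of $\bar\rho$, and $\|O\|_2\le\sqrt d$. This proves the first claim.

For the second, let $\Phi(\rho)$ be the law of $m=O(1)$ independent samples $y\sim N(0,A)$, where $A=I+\sqrt d\,\rho$. The statistic $(y^TOy-\Tr O)/\sqrt d$ has mean $\Tr[O\rho]$ and variance at most $2\|A\|_2^2/d\le8$.

Take $\rho,\rho'$ as in Lemma~\ref{lem:gate}, and let $\gamma=e^{96/n}-1\le1/2$ and $F=I-A^{-1}$. The matrix $B=A^{-1/2}(A'-A)A^{-1/2}$ satisfies $-\gamma F\le B\le\gamma F$, so $B=\gamma F^{1/2}KF^{1/2}$ with $\|K\|\le1$. Since $F\le I$ and $\Tr F\le\sqrt d$, we get $\|B\|\le\gamma$ and $\|B\|_2\le\gamma d^{1/4}$.

Under $\Phi(\rho')$, the log-likelihood ratio against $\Phi(\rho)$ is distributed as $\frac12\sum_k(\lambda_kg_k^2-\log(1+\lambda_k))$. Here the $g_k$ are independent standard Gaussians and the $\lambda_k$ are the eigenvalues of $B$, each repeated $m$ times. By Bernstein's inequality, with probability at least $1-\delta/4$ this is at most
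\[
C\big(\gamma^2\sqrt d+\gamma d^{1/4}\sqrt{\log(1/\delta)}+\gamma\log(1/\delta)\big)\le\epsilon/2
\]
for $n$ as stated. Apply Lemma~\ref{lem:gate} with $\delta_1=\delta/4$, $\theta=\delta$ and any $\sigma_*$.
\end{proof}

\section{The cost of a quantum release}\label{sec:qcost}

All our lower bounds use the same random query. Let $1\le r\le\sqrt d$. For $z=(z_1,\dots,z_r)$ with $z_i\in\{\pm1\}^d$, put $U(z)=\frac1d\sum_iz_iz_i^T$. Let $G$ be a symmetric Gaussian matrix with density proportional to $e^{-d\Tr[G^2]/4}$. Take $z,z'$ and a sign $b$ uniformly at random, all independent of each other and of $G$, and set
\[
O=\frac b3\Big(G+\frac12U(z)-\frac12U(z')\Big).
\]
The dataset will be correlated with $z$, so that an accurate answer reveals $b$.

Fix a scheme. Let $T(O)$ be the Hermitian operator whose expectation in any state is the mean sign of the outcome of $\mathcal M_O$. Then $\|T(O)\|\le1$, and we set $T(O)=0$ if $\|O\|>1$. Define
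\[
h(z)=\E[\,b\,T(O)\mid z\,].
\]
For a classical scheme this is a family of functions $h_o(z)\in[-1,1]$, one for each output $o$. The bracket defining $O$ has a symmetric law, so $O$ is independent of $b$ and $\E h=0$.

\begin{lemma}\label{lem:plant}
Let $x$ be a random dataset such that $(x,z)$ is independent of $(b,G,z')$. Suppose that, with probability $1-o(1)$, the scheme is accurate on $x$ and every record satisfies $\Tr[U(z)\rho_i]\ge1/3$. Then $\E\,\Tr[h(z)\A(x)]\ge1/4$ for large $d$.
\end{lemma}
\begin{proof}
By (F1), $\|O\|\le5/6+o(1)$ with probability $1-o(1)$. The variable $\Tr[G\bar\rho]$ is centred with variance at most $2/d$, and $\Tr[U(z')\bar\rho]\ge0$ has mean $r/d$. So with probability $1-o(1)$ we have $b\,\Tr[O\bar\rho]\ge1/18-o(1)>1/20$. On these events the estimate has sign $b$ with probability at least $2/3$. The correlation of its sign with $b$ is therefore at least $1/3-o(1)$.
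\end{proof}

On the other hand, $h$ depends very weakly on each $z_i$. Write $h=\sum_{i\le r}h^{(i)}$, where $h^{(i)}=\E[h\mid z_{\le i}]-\E[h\mid z_{<i}]$. The next lemma is proved in Appendix~\ref{app:spike}.

\begin{lemma}\label{lem:spike}
There is a universal $c_1\in(0,1]$ such that the following hold.
\begin{enumerate}
\item For every fixed $z_{<i}$ and every state (or distribution) $\sigma$, $\ \E_{z_i}\Tr[\,|h^{(i)}|\,\sigma]\le d^{-1/2}$.
\item For a classical scheme and every output $o$, $\ \E_z\exp(c_1\sqrt d\,h_o(z))\le4^r$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:qlower}
Let $d\ge C$ and consider an $(\epsilon,\delta)$-DP scheme, classical or quantum. If it is accurate on homogeneous datasets, then $e^{\epsilon n}\ge\frac18\min\{\sqrt d,\epsilon/\delta\}$. If it is accurate on all datasets, then $n\ge c\min\{\sqrt d/\epsilon,1/\delta\}$.
\end{theorem}
\begin{proof}
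For the first claim take $r=1$ and give every user the record $z_1z_1^T/d$. Let $\sigma$ be the output on any fixed dataset. Lemma~\ref{lem:plant}, group privacy and Lemma~\ref{lem:spike} give
\[
\tfrac14\le\E\,\Tr[\,|h|\,\A(x)]\le e^{\epsilon n}\big(\E\,\Tr[\,|h|\,\sigma]+\delta/\epsilon\big)\le e^{\epsilon n}\big(d^{-1/2}+\delta/\epsilon\big).
\]
For the second, apply Lemma~\ref{lem:group}. We may assume $n_0\le\sqrt d$. Take $r=n_0$ and $\rho_i=z_iz_i^T/d$, and let $\sigma_i=\E[\A(x)\mid z_{\le i}]$. Averaging the privacy inequality gives $\Tr[E\sigma_i]\le e\Tr[E\sigma_{i-1}]+\delta_0$ for all $0\le E\le I$. With $E=|h^{(i)}|/2$ we obtain
\[
\tfrac14\le\sum_i\E\,\Tr[h^{(i)}\sigma_i]\le\sum_i\big(e\,\E\,\Tr[\,|h^{(i)}|\,\sigma_{i-1}]+2\delta_0\big)\le\frac{e(1+2\epsilon n)}{\sqrt d}+12n\delta .\qedhere
\]
\end{proof}

\section{The cost of a classical release}\label{sec:ccost}

We now prove the central result.

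\begin{theorem}\label{thm:clower}
Let $d\ge C$. Every classical $(\epsilon,\delta)$-DP scheme that is accurate on homogeneous datasets has $n\ge c\min\{d^{1/4}/\epsilon,1/\delta\}$.
\end{theorem}

The users will be independent samples from a population indexed by a Gaussian matrix $X$. Most of their variance lies in a subspace of dimension $r=\Theta(\sqrt d)$. Homogeneity prevents this subspace from varying much in a generic direction, so the curator can locate it very precisely along most directions. We therefore place it at the top of a ladder of larger subspaces with smaller variances, and let each level fluctuate into the next one. Only rotations between adjacent levels, and translations of the last level, are then guaranteed to be hard to detect. We show that these few directions suffice.

\subsection{A homogeneous population with many scales}

Let $r=\lfloor c_1\sqrt d/120\rfloor$ and $k_l=4^lr$, and let $L$ be the least integer with $k_L\ge d$. Let $X=[X_0,\dots,X_L]$, where $X_l\in\R^{d\times k_l}$ is called \emph{level} $l$. Put $\tilde X_l=X_l$ for $l<L$ and $\tilde X_L=[X_L,\sqrt{k_L}\,I]$, and define
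\[
\Sigma(X)=\sum_{l=0}^L16^{-l}\tilde X_l\tilde X_l^T,\qquad\rho(X)=\frac{\Sigma(X)}{\Tr\,\Sigma(X)} .
\]
A sample from the population $P_X$ is the record $\rho(Y)$, where $Y=[Y_0,\dots,Y_L]$ is given by
\begin{equation}\label{eq:user}
Y_j=X_j+\sum_{l=0}^Lc_{jl}\,\tilde X_lZ_{lj},\qquad c_{jl}=\frac{32^{-(l-j)_+}}{100\sqrt{k_j}} .
\end{equation}
Here the $Z_{lj}$ are independent standard Gaussian matrices of the appropriate sizes. We draw $X$ with independent standard Gaussian entries, and let $z_i$ be the vector of signs of the $i$-th column of $X_0$. Thus $z$ is uniform.

\begin{lemma}\label{lem:hom}
Draw at most $d$ independent records from $P_X$. With probability $1-o(1)$ they are homogeneous and each satisfies $\Tr[U(z)\rho_i]\ge1/3$.
\end{lemma}
\begin{proof}
Let $B(X)=[4^{-l}\tilde X_l]_{l\le L}$, so that $\Sigma(X)=B(X)B(X)^T$. By \eqref{eq:user}, $B(Y)=B(X)(I+K)$, where $K$ has blocks $K_{lj}=4^{l-j}c_{jl}Z_{lj}$ followed by $d$ zero columns.

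The matrix $Z_{lj}$ has at most $2k_l$ rows and $k_j$ columns. By (F1), $\|Z_{lj}\|\le4\sqrt{\max\{k_l,k_j\}}$ except with probability $e^{-r/2}$. So with probability $1-o(1)$, for all records and all $l,j$,
\[
\|K_{lj}\|\le\tfrac1{25}\,4^{-|l-j|}.
\]
The Schur test gives $\|K\|\le\frac1{25}\cdot\frac53=\frac1{15}$. Hence $(14/15)^2\Sigma(X)\le\Sigma(Y)\le(16/15)^2\Sigma(X)$. After normalising, $\frac34\rho(X)\le\rho(Y)\le\frac43\rho(X)$. Any two records are thus within a factor $16/9<2$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $\Tr\,\Sigma(X)=(4/3+o(1))rd$ and
\[
\Tr[U(z)\Sigma(X)]\ge\frac1d\sum_{i\le r}\Big(\sum_{a\le d}|(X_0)_{ai}|\Big)^2=\Big(\frac2\pi+o(1)\Big)rd .
\]
Therefore $\Tr[U(z)\rho(Y)]\ge\frac9{8\pi}-o(1)>\frac13$.
\end{proof}

\subsection{From privacy to replicability}

Private algorithms can be made \emph{replicable} \cite{ilps}, meaning that they usually return the same output on independent samples when run with the same seed \cite{bun,kkmv}. We prove a version with the parameters we need. This step has no counterpart for quantum outputs in our argument.

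\begin{lemma}\label{lem:rep}
Let $\A$ be a classical $(1,\delta_0)$-DP mechanism on $n_0$ records with finite range. Let $\ell\ge1$ and $N=\ell n_0$. There are functions $\mathcal B_\omega$ of $N$ records, indexed by a random seed $\omega$, with the following property. For every distribution $P$ and independent $y,y'\sim P^N$, the output $\mathcal B_\omega(y)$ has the law of $\A$ run on $P^{n_0}$, and
\[
\Pr[\mathcal B_\omega(y)\ne\mathcal B_\omega(y')]\le10\sqrt{n_0/\ell+n_0\delta_0}.
\]
\end{lemma}
\begin{proof}
Split $y$ into $n_0$ groups of size $\ell$, pick a uniform record from each group and run $\A$. Let $\mu_i$ be the law of the output conditional on the first $i$ groups.

Fix the first $i-1$ groups, and let $\nu_\rho$ be the law of the output when the $i$-th pick is $\rho$. Then $\mu_{i-1}=\E_{\rho\sim P}\nu_\rho$, while $\mu_i$ is the average of $\nu_\rho$ over group $i$. By privacy, $\nu_\rho'=\min\{\nu_\rho,e\mu_{i-1}\}$ satisfies $\|\nu_\rho-\nu_\rho'\|_1\le\delta_0$. Let $a$ be the average of $\nu'_\rho$ over group $i$, minus its expectation. Then
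\[
\E a=0,\qquad\E\,a(o)^2\le\frac{e\,\mu_{i-1}(o)^2}\ell,\qquad\mu_{i-1}+a\ge0,\qquad\|\mu_i-\mu_{i-1}-a\|_1\le2\delta_0 .
\]
For non-negative vectors $\mu$, with the convention $0/0=0$, let
\[
\Delta(\mu)=\sum_o\frac{(\mu-\mu_0)^2}{\mu+\mu_0}=\sum_o\Big(\mu-3\mu_0+\frac{4\mu_0^2}{\mu+\mu_0}\Big).
\]
This function is $3$-Lipschitz in $\|\cdot\|_1$. The remainder of its first-order expansion at $\mu=\mu_{i-1}$ with increment $a$ is
\[
\sum_o\frac{4\mu_0^2a^2}{(\mu+\mu_0)^2(\mu+a+\mu_0)}\le\sum_o\frac{4\mu_0a^2}{(\mu+\mu_0)^2},
\]
whose expectation is at most $4e/\ell$. Summing over $i$ gives $\E\Delta(\mu_{n_0})\le n_0(4e/\ell+6\delta_0)$. By Cauchy--Schwarz, $\|\mu_{n_0}-\mu_0\|_1^2\le2\Delta(\mu_{n_0})$. Hence
\[
\E\|\mu_{n_0}-\mu_0\|_1\le5\sqrt{n_0/\ell+n_0\delta_0}.
\]
The law $\mu_{n_0}$ depends on $y$ and not on $P$. Let $\mathcal B_\omega(y)$ be drawn from it by correlated sampling (F5). The triangle inequality through $\mu_0$ finishes the proof.
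\end{proof}

\subsection{From replicability to low degree}

For columns $a$ and $a'$ of $X$, let $R_{aa'}$ be the derivative along the rotation $\dot X_{\cdot a}=X_{\cdot a'}$, $\dot X_{\cdot a'}=-X_{\cdot a}$. Writing $a\in l$ for a column of level $l$, define
\[
\Gamma(f)=\sum_{l<L}\frac1{k_l}\sum_{a\in l,\ a'\in l+1}(R_{aa'}f)^2+2\|\nabla_{X_L}f\|_2^2 .
\]
Samples from $P_X$ carry little information about these directions.

\begin{lemma}\label{lem:fisher}
There is a universal $C_2$ such that, for every $F:\Sd^N\to[0,1]$, the function $q(X)=\E_{y\sim P_X^N}F(y)$ is continuously differentiable and satisfies $\Gamma(q)\le C_2N$ everywhere.
\end{lemma}
\begin{proof}
Given $X$, the columns of $Y$ are independent Gaussians. Those of level $j$ have the columns of $X_j$ as means, and covariance $S_j=\sum_lc_{jl}^2\tilde X_l\tilde X_l^T>0$. In particular $q$ is smooth.

The quantity $\sqrt{\Gamma(q)}$ is the largest derivative of $q$ along a direction
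\[
\dot X_j=\frac{X_{j+1}\xi_j}{\sqrt{k_j}}-\frac{X_{j-1}\xi_{j-1}^T}{\sqrt{k_{j-1}}}+\mathbf 1_{j=L}\sqrt2\,\zeta,\qquad\sum_{l<L}\|\xi_l\|_2^2+\|\zeta\|_2^2=1,
\]
where $\xi_l\in\R^{k_{l+1}\times k_l}$, $\zeta\in\R^{d\times k_L}$ and terms with an index out of range are omitted. By (F4), it suffices to bound by a constant the Fisher information
\[
\mathcal I=\sum_j\|S_j^{-1/2}\dot X_j\|_2^2+\frac12\sum_jk_j\|S_j^{-1/2}\dot S_jS_j^{-1/2}\|_2^2 .
\]
The definition of $S_j$ gives
\begin{equation}\label{eq:contr}
\|V_j\|\le1\ \text{ for }\ V_j=S_j^{-1/2}[c_{j0}X_0,\dots,c_{jL}X_L],\qquad\|S_j^{-1/2}\|\le\frac1{c_{jL}\sqrt{k_L}} .
\end{equation}
Thus $\|S_j^{-1/2}X_{j\pm1}\|\le3200\sqrt{k_j}$ and $\|S_L^{-1/2}\|\le100$, so the first sum in $\mathcal I$ is at most $C$. For the second sum,
\[
\dot S_j=\sum_{l<L}\frac{c_{jl}^2-c_{j,l+1}^2}{\sqrt{k_l}}\big(X_{l+1}\xi_lX_l^T+X_l\xi_l^TX_{l+1}^T\big)+\sqrt2\,c_{jL}^2\big(\zeta X_L^T+X_L\zeta^T\big).
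\]
The terms with $l<j$ vanish, because there $c_{jl}=c_{j,l+1}$. After conjugation by $S_j^{-1/2}$, the remaining sum over $l$ equals $V_j\Xi_jV_j^T$. The non-zero blocks of $\Xi_j$ are $(32-\frac1{32})\xi_l/\sqrt{k_l}$ in position $(l+1,l)$ for $l\ge j$, and their transposes. Applying \eqref{eq:contr} to this sum and to the last term gives
\[
\|S_j^{-1/2}\dot S_jS_j^{-1/2}\|_2^2\le C\Big(\sum_{l\ge j}\frac{\|\xi_l\|_2^2}{k_l}+\frac{\|\zeta\|_2^2}{k_L}\Big).
\]
Multiply by $k_j$ and sum over $j$. Since $\sum_{j\le l}k_j\le\frac43k_l$, we obtain $\mathcal I\le C$.
\end{proof}

The form $\Gamma$ is degenerate, since it only moves $X_0$ within the span of $X_1$. Nevertheless it controls the degree of a function in all the variables, with no loss in $d$ or $L$. Let $\Pi$ be the orthogonal projection, in $L^2$ of the Gaussian law of $X$, onto the polynomials of degree less than $2r$.

\begin{lemma}[Spectral inequality]\label{lem:spec}
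Every bounded, locally Lipschitz $f$ satisfies
\[
\E(f-\Pi f)^2\le\frac1r\,\E\,\Gamma(f).
\]
\end{lemma}

The proof is in Appendix~\ref{app:spec}.

\subsection{Proof of Theorem~\ref{thm:clower}}

Apply Lemma~\ref{lem:group}. Repeating records preserves the conclusions of Lemma~\ref{lem:hom}. We may assume $n_0\delta_0\le10^{-6}$ and $n_0\le d$, since otherwise the theorem holds. Draw $X$, then $n_0$ records from $P_X$, and let $o$ be the output. Lemmas~\ref{lem:hom} and~\ref{lem:plant} give $\E\,h_o(z)\ge1/4$.

The $h_o$ are bounded functions on a finite set, so finitely many of them form a $\frac1{20}$-net of the family in the uniform norm. Replacing $o$ by the index of a nearby net point is post-processing. We may therefore assume that the range is finite and $\E\,h_o(z)\ge1/5$.

Use Lemma~\ref{lem:rep} with $\ell=10^7n_0$, so that $N=10^7n_0^2$ and the disagreement probability is at most $1/80$. Let $q_o(X)=\Pr_{y\sim P_X^N}[\mathcal B_\omega(y)=o]$, with the seed left implicit. Then
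\begin{equation}\label{eq:adv}
\E_{\omega,X}\sum_oq_oh_o\ge\frac15,\qquad\E_{\omega,X}\Big[1-\sum_oq_o^2\Big]\le\frac1{80}.
\end{equation}
Set $\psi_o=(2q_o-1)_+$ and $\phi_o=\Pi\psi_o$. We replace $q_o$ first by $\psi_o^2$ and then by $\phi_o^2$.

\emph{First replacement.} We have $\psi_o^2\le q_o$, and at each $X$ at most one $\psi_o$ is non-zero. With $q^*=\max_oq_o\ge\sum_oq_o^2$, this gives $\sum_o(q_o-\psi_o^2)=1-(2q^*-1)_+^2\le4(1-q^*)$. Hence
\begin{equation}\label{eq:one}
\E_{\omega,X}\sum_o|q_o-\psi_o^2|\le\frac1{20}.
\end{equation}

\emph{Second replacement.} Fix $\omega$. The sets $\{\psi_o>0\}$ are disjoint, so Lemma~\ref{lem:fisher} gives $\sum_o\Gamma(\psi_o)\le4C_2N$ almost everywhere. By Lemma~\ref{lem:spec}, $\sum_o\E(\psi_o-\phi_o)^2\le4C_2N/r$. Also $\sum_o\E\phi_o^2\le\sum_o\E\psi_o^2\le1$. Cauchy--Schwarz now yields
\begin{equation}\label{eq:two}
\E_X\sum_o|\psi_o^2-\phi_o^2|\le4\sqrt{C_2N/r}.
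\end{equation}

\emph{Low-degree functions fail.} Since $\phi_o$ has degree less than $2r$, (F3) and Lemma~\ref{lem:spike} give
\[
c_1\sqrt d\;\E[\phi_o^2h_o]\le\big(4r+r\log4\big)\,\E\phi_o^2 .
\]
Summing over $o$ and recalling the choice of $r$,
\begin{equation}\label{eq:three}
\E_X\sum_o\phi_o^2h_o\le\frac{6r}{c_1\sqrt d}\le\frac1{20}.
\end{equation}

Since $|h_o|\le1$, inequalities \eqref{eq:adv}--\eqref{eq:three} imply $4\sqrt{C_2N/r}\ge1/10$. Thus $10^7n_0^2\ge r/(1600C_2)$, that is, $n_0\ge cd^{1/4}$. As $n_0\le1+2\epsilon n$ and $d$ is large, the theorem follows.\qed

\section{Applications}\label{sec:app}

\subsection{Many adaptive queries}

Measurement disturbs a quantum release, but one release can still serve many queries.

\begin{cor}
With $n=\widetilde O(\log^2K\,\log^2d/(\epsilon\alpha^4))$ users there is an $\epsilon$-DP quantum release with the following property. On every homogeneous dataset, with probability at least $2/3$, the analyst answers all of $K$ adaptively chosen queries within error $\alpha$, without contacting the curator.
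\end{cor}
\begin{proof}
B\u adescu and O'Donnell \cite{bo} estimate $K$ adaptively chosen bounded observables within $\alpha$, with probability $5/6$, from $m=\widetilde O(\log^2K\log d/\alpha^4)$ copies of a state. Here $\widetilde O$ hides powers of $\log(\log d/\alpha)$. Apply Theorem~\ref{thm:qupper} with this $m$, $\beta=1/6$ and $\delta=0$.
\end{proof}

\subsection{A separation on all datasets}

Homogeneity can be built into the queries if they are allowed to be non-linear. With $\kappa=2$, let $Q_O(x)=(8s/n-7)_+\Tr[O\hat\rho]$, which is zero when the first factor vanishes.

\begin{cor}
The queries $Q_O$ have sensitivity $O(1/n)$. With $n=O(\log d/\epsilon)$ users, an $\epsilon$-DP quantum release answers each of them within $1/20$, with probability $2/3$, on \emph{every} dataset. A classical $(\epsilon,\delta)$-DP release with this guarantee needs $n=\Omega(\min\{d^{1/4}/\epsilon,1/\delta\})$.
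\end{cor}
\begin{proof}
The sensitivity follows from Lemma~\ref{lem:filter}. On homogeneous datasets $Q_O=\Tr[O\bar\rho]$, so Theorem~\ref{thm:clower} gives the lower bound.

For the upper bound, spend $\epsilon/2$ on releasing $s$ with Laplace noise, and $\epsilon/2$ on the mechanism of Theorem~\ref{thm:qupper} with $\delta=0$ and a large constant $m$. The analyst multiplies the estimates of the two factors of $Q_O$, each clipped to $[-1,1]$. The first has error $O(1/(\epsilon n))$ with probability $9/10$, which suffices if $s\le7n/8$. Otherwise the depolarising strength is at most $d^me^{-\epsilon n/192}$, so the second estimate is accurate too.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{dr} C. Dwork and A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
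\bibitem{kms} G. Kamath, A. Mouzakis and V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. arXiv:2205.08532.
\bibitem{ph} V. S. Portella and N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.
\bibitem{zy} L. Zhou and M. Ying. Differential privacy in quantum computation. CSF, 2017.
\bibitem{ar} S. Aaronson and G. N. Rothblum. Gentle measurement of quantum states and differential privacy. STOC, 2019.
\bibitem{hrf} C. Hirche, C. Rouz\'e and D. Stilck Fran\c ca. Quantum differential privacy: an information theory perspective. arXiv:2202.10717.
\bibitem{adk} A. Angrisani, M. Doosti and E. Kashefi. A unifying framework for differentially private quantum algorithms. arXiv:2307.04733.
\bibitem{mab} A. Mukherjee, H. J. Asghar and G. K. Brennen. Answering counting queries with differential privacy on a quantum computer. arXiv:2604.10881.
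\bibitem{yh} Y. Yoshida and M. Hayashi. Classical mechanism is optimal in classical-quantum differentially private mechanisms. ISIT, 2020.
\bibitem{yoshida} Y. Yoshida. Mathematical comparison of classical and quantum mechanisms in optimization under local differential privacy. arXiv:2011.09960.
\bibitem{nplb} S.-H. Nam, H.-Y. Park, S.-H. Lee and J. Bae. Quantum advantage in locally differentially private hypothesis testing. arXiv:2501.10152.
\bibitem{yoshida26} Y. Yoshida. Optimal quantum locally differentially private mechanisms in the high-privacy regime. arXiv:2605.27278.
\bibitem{ak} D. Alabi and E. T. Khabiboulline. Quantum advantage for two-party differential privacy. arXiv:2610.02113.
\bibitem{mmprtv} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.
\bibitem{fx} V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT, 2014.
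\bibitem{gkkrw} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.
\bibitem{kr} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
\bibitem{friendly} E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML, 2022.
\bibitem{dl} C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
\bibitem{ilps} R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. STOC, 2022.
\bibitem{bun} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC, 2023.
\bibitem{kkmv} A. Kalavasis, A. Karbasi, S. Moran and G. Velegkas. Statistical indistinguishability of learning algorithms. ICML, 2023.
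\bibitem{bo} C. B\u adescu and R. O'Donnell. Improved quantum data analysis. STOC, 2021.
\bibitem{ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\bibitem{agz} G. Anderson, A. Guionnet and O. Zeitouni. \emph{An Introduction to Random Matrices}. 2010.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. 2014.
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem{hol} T. Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC, 2007.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. 1997.
\bibitem{pwbm} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem{gkr} C. Giardin\`a, J. Kurchan and F. Redig. Duality and exact correlations for a model of heat conduction. \emph{J. Math. Phys.} 48, 2007.
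\bibitem{blv} F. Bonetto, M. Loss and R. Vaidyanathan. The Kac model coupled to a thermostat. \emph{J. Stat. Phys.} 156, 2014.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:pre}

\begin{description}
\item[(F1) Random matrices \cite{ver,agz}.] A standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+u$, except with probability $e^{-u^2/2}$. With probability $1-o(1)$, a uniform $d\times r$ sign matrix with $r\le\sqrt d$ has norm $(1+o(1))\sqrt d$, and $\|G\|=2+o(1)$.

\item[(F2) Hypercontractivity \cite{od}.] For $\varphi:\{\pm1\}^d\to\R$ and $\lambda\in[0,1]$, $\ \sum_S\lambda^{|S|}\hat\varphi(S)^2\le(\E|\varphi|^{1+\lambda})^{2/(1+\lambda)}$.

\item[(F3) Entropy of polynomials.] If $\phi$ is a polynomial of degree at most $p$ in standard Gaussians and $f$ is bounded, then $\E[\phi^2f]\le(2p+\log\E e^f)\,\E\phi^2$. Indeed, the variational formula for entropy gives $\E[\phi^2f]\le\mathrm{Ent}(\phi^2)+\E\phi^2\log\E e^f$. Gross's inequality \cite{gross} gives $\mathrm{Ent}(\phi^2)\le2\E|\nabla\phi|^2\le2p\,\E\phi^2$.

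\item[(F4) Fisher information.] Along a smooth path of Gaussians $N(\mu,S)$ with $S>0$, the score has variance $|S^{-1/2}\dot\mu|^2+\frac12\|S^{-1/2}\dot SS^{-1/2}\|_2^2$. This adds over independent samples. By Cauchy--Schwarz, it bounds the squared derivative of the expectation of any $[0,1]$-valued function.

\item[(F5) Correlated sampling \cite{hol}.] On a finite set, all distributions can be sampled from one shared random seed so that the samples for $\mu$ and $\mu'$ differ with probability at most $\|\mu-\mu'\|_1$.

\item[(F6) Wiener chaos \cite{janson}.] For a standard Gaussian on a Euclidean space $V$, the Hermite polynomials of degree $p$ span a space isometric to the symmetric tensors in $V^{\otimes p}$. For a matrix $M$, let $M^{(p)}$ be the sum of its actions on the $p$ factors. The derivative along the rotation generated by an antisymmetric $J$ acts as $\pm J^{(p)}$. For an orthogonal projector $P$, the operator of the form $\E|P\nabla f|^2$ acts as $P^{(p)}$.
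\end{description}

\section{Weak dependence on a planted vector}\label{app:spike}

We prove Lemma~\ref{lem:spike}. The argument combines the second-moment computation for spiked Wigner matrices \cite{pwbm} with the hypercontractive method of \cite{gkkrw,kr}.

Fix $z_{<i}$. Absorbing the other vectors and the sign $b$ into the test, we can write $h^{(i)}=f(z_i)-\E f$, where
\[
f(u)=\E_G\,T'\big(G+uu^T/(2d)\big),\qquad\|T'\|\le1 .
\]
Let $\Lambda_u$ be the density of $G+uu^T/(2d)$ with respect to the law of $G$, and let $g\sim N(0,1/(4d))$. Then
\[
\E_G[\Lambda_u\Lambda_v]=e^{\langle u,v\rangle^2/(8d)}=\E_g\,e^{g\langle u,v\rangle}=\E_g\Big[\cosh^dg\sum_{S\subseteq[d]}(\tanh g)^{|S|}\prod_{a\in S}u_av_a\Big].
\]
The terms with $|S|=1$ vanish by the symmetry of $g$.

Suppose first that $T'$ is any bounded real-valued function. For real $\varphi$ we have $\E[\varphi(f-\E f)]=\E_G\big[T'(G)\,\E_u(\varphi(u)-\E\varphi)\Lambda_u(G)\big]$. Cauchy--Schwarz and $\cosh g\le e^{g^2/2}$ give
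\begin{equation}\label{eq:cs}
\big(\E[\varphi(f-\E f)]\big)^2\le\E[T'(G)^2]\cdot\E_g\Big[e^{dg^2/2}\sum_{|S|\ge2}|\tanh g|^{|S|}\hat\varphi(S)^2\Big].
\end{equation}

\emph{First claim.} We have $\E[g^2e^{dg^2/2}]=(4/3)^{3/2}/(4d)\le1/d$. Taking $\varphi=f-\E f$ in \eqref{eq:cs} shows $\mathrm{Var}f\le\E[T'(G)^2]/d$. This extends coordinatewise to functions with values in a Hilbert space. Applied to $T'\sigma^{1/2}$, or to $T'\in L^2(\sigma)$ in the classical case, it gives $\E\,\Tr[(h^{(i)})^2\sigma]\le1/d$. The claim follows by Cauchy--Schwarz.

\emph{Second claim.} Now $T'$ is real with $|T'|\le1$. Let $A\subseteq\{\pm1\}^d$ have measure $\mu>0$, and set $\varphi=\mathbf 1_A/\mu$ and $B=\log(e/\mu)$. Applying (F2) with $\lambda=\max\{|\tanh g|,1/B\}$,
\[
\sum_{|S|\ge2}|\tanh g|^{|S|}\hat\varphi(S)^2\le\frac{\tanh^2g}{\lambda^2}\,e^{2\lambda B}\le g^2B^2e^{2+2|g|B}.
\]
For a standard Gaussian $g_0$, the expectation $\E[g_0^2e^{g_0^2/8+|g_0|}]$ is finite. So if $B\le\sqrt d$, then \eqref{eq:cs} gives
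\[
\E[f-\E f\mid A]\le C_1B/\sqrt d
\]
for a universal $C_1\ge2$. If $B>\sqrt d$, the same bound is trivial.

Taking $A=\{f-\E f\ge t\}$ yields $\Pr[f-\E f\ge t]\le e^{1-t\sqrt d/C_1}$. With $c_1=1/(2C_1)$,
\[
\E_{z_i}\exp\big(c_1\sqrt d\,h_o^{(i)}\big)\le1+\int_0^\infty e^ue^{1-2u}\,du\le4 .
\]
Integrating out $z_r,z_{r-1},\dots,z_1$ in turn proves the claim.\qed

\section{Proof of the spectral inequality}\label{app:spec}

We prove Lemma~\ref{lem:spec}. The diffusion associated with $\Gamma$ is a chain of random rotations attached to a heat bath, of the kind studied in \cite{gkr,blv}. In our chain the geometric growth of the levels creates a drift towards the bath.

Assume $\E\Gamma(f)<\infty$ and let $D=\sum_lk_l$. On $\R^D$, let $J_{aa'}$ generate the rotation of coordinates $a,a'$, and let $P$ project onto level $L$. Let $f=\sum_pf_p$ be the Hermite expansion, and view $f_p$ as a tensor in $(\R^d)^{\otimes p}\otimes(\R^D)^{\otimes p}$. Integration by parts against polynomials shows that the derivatives in $\Gamma$ act term by term. By Parseval's identity and (F6),
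\[
\E\,\Gamma(f)=\sum_p\langle f_p,(I\otimes H_p)f_p\rangle,\qquad H_p=-\sum_{l<L}\frac1{k_l}\sum_{a\in l,\ a'\in l+1}\big(J_{aa'}^{(p)}\big)^2+2P^{(p)}\ge0 .
\]
It suffices to show that $H_p\ge rI$ for all $p\ge2r$.

\emph{A random contraction.} Let the $D\times D$ matrix $M_t$ solve the Stratonovich equation
\[
dM_t=\sum_{l<L}\ \sum_{a\in l,\ a'\in l+1}\sqrt{2/k_l}\;J_{aa'}M_t\circ dB_t^{aa'}-2PM_t\,dt,\qquad M_0=I,
\]
with independent Brownian motions $B^{aa'}$. The tensor power $M_t^{\otimes p}$ solves the same equation with $J_{aa'}^{(p)}$ and $P^{(p)}$. Its It\^o form gives $\E M_t^{\otimes p}=e^{-tH_p}$. For $v_t=M_tv$ we have $d|v_t|^2=-4|Pv_t|^2dt$, so $\|M_t\|\le1$. Therefore
\begin{equation}\label{eq:moment}
\|e^{-tH_p}\|\le\E\|M_t\|^p\le\E\|M_t\|^{2r}\qquad(p\ge2r).
\end{equation}

\emph{A Lyapunov function.} The process $v_t$ has generator
\[
\mathcal L=\sum_{l<L}\frac1{k_l}\sum_{a\in l,\ a'\in l+1}R_{aa'}^2-2\langle Pv,\nabla\rangle,\qquad R_{aa'}=v_{a'}\partial_a-v_a\partial_{a'} .
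\]
Let $e_l=\sum_{a\in l}v_a^2$, $u_l=2^{-l}e_l$ and $V=\sum_lu_l$. For $a\in l$ and $a'\in l+1$,
\[
R_{aa'}V=2^{-l}v_av_{a'},\qquad R_{aa'}^2V=2^{-l}(v_{a'}^2-v_a^2).
\]
Using $k_{l+1}=4k_l$,
\[
\mathcal LV=\sum_{l<L}2^{-l}(e_{l+1}-4e_l)-4u_L=2(V-u_0)-4V\le-2V .
\]
Moreover,
\[
\sum_{l<L}\frac1{k_l}\sum_{a,a'}(R_{aa'}V)^2=\sum_{l<L}\frac{2u_lu_{l+1}}{k_l}\le\frac2r\Big(\sum_{l\text{ even}}u_l\Big)\Big(\sum_{l\text{ odd}}u_l\Big)\le\frac{V^2}{2r}.
\]
By the chain rule,
\[
\mathcal LV^r\le\Big(-2r+\frac{r(r-1)}{2r}\Big)V^r\le-rV^r .
\]
The process is bounded, so Dynkin's formula gives $\E V(v_t)^r\le e^{-rt}V(v)^r$.

\emph{Conclusion.} Since $2^{-L}|v|^2\le V\le|v|^2$, we get $\E|M_tv|^{2r}\le2^{Lr}e^{-rt}$ for unit vectors $v$. Applying this to the columns of $M_t$ gives
\[
\E\|M_t\|^{2r}\le\E\|M_t\|_2^{2r}\le(2^LD)^re^{-rt}.
\]
The matrix $H_p$ is symmetric, so \eqref{eq:moment} becomes $e^{-t\lambda_{\min}(H_p)}\le(2^LD)^re^{-rt}$ for all $t\ge0$. Letting $t\to\infty$ removes the prefactor and shows $\lambda_{\min}(H_p)\ge r$.\qed

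\end{document}
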